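\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{NJst and ASTRID have a critical branch length under a random model of missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
NJst and ASTRID estimate a species tree from the average internode distances in a collection of gene trees. Both are statistically consistent under the multi-species coalescent when the gene trees are complete. Rhodes, Nute and Warnow showed, by an example on six taxa, that consistency can fail when each taxon is retained in each gene independently with probability $p<1$.
Here we determine the extent of this failure. On $n\ge6$ taxa, the minimum internal branch length needed to guarantee consistency is at most $\log\frac{1-(1-p)^{n-3}}{p}<\log\frac1p$ coalescent units, and this is tight up to an absolute constant factor for all $n$ and $p$. As $n\to\infty$ and $p\to0$, the critical length is $\log\frac{1-(1-p)^{n/2}}{6p}+o(1)$. We also show that the methods never fail on five or fewer taxa, and that every rooted topology on six or more taxa has branch lengths on which they are positively misleading, except for one six-taxon topology when $p\le1/2$.
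\end{abstract}

\section{Introduction}

The histories of individual genes need not agree with one another, or with the history of the species that carry them \cite{maddison}. One cause is incomplete lineage sorting, which is described by the multi-species coalescent (MSC) model. NJst \cite{njst} and ASTRID \cite{astrid} are fast methods designed for this setting: they average a topological distance over the gene trees and then fit a tree to the average. Allman, Degnan and Rhodes \cite{adr} proved that, for complete and correct gene trees, the expected distance is additive on the species tree, so that both methods are statistically consistent.

In practice many genes are available for only some of the species. Nute {\em et al.}\ \cite{nute} studied the model $M_{iid}$, in which each taxon is present in each gene independently with probability $p$, and claimed that NJst and ASTRID remain consistent. Rhodes, Nute and Warnow \cite{rnw} refuted this. For each $p\in(0,1)$ they found branch lengths on one six-taxon topology, with the central branch sufficiently short, for which the expected distances support a wrong quartet. Simulations by Rhodes \cite{rhodes} also point to inconsistency when taxa are missing, and Morel, Williams and Stamatakis \cite{asteroid} have since designed a different method for such data.

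To our knowledge, the example of \cite{rnw} is still the strongest theoretical result on NJst and ASTRID under $MSC+M_{iid}$. It does not say how short a branch must be to cause an error, which species trees are affected, or how large the error can be. We answer these three questions. We find the critical branch length up to a constant factor for all $n$ and $p$, and up to an additive $o(1)$ for many taxa and sparse genes. In particular, branches of length $\log(1/p)$ are safe for any number of taxa, but no fixed length is safe for all $n$ and $p$. We also list exactly the topologies that can mislead the methods, in the spirit of the classification of anomalous gene trees in \cite{dr}, and show that all but two internal edges can be wrong.

\section{The methods and the main results}\label{sec:main}

Let $\sigma$ be a rooted binary species tree on a set $X$ of $n\ge4$ taxa, with unrooted topology $T$ and with positive, finite internal branch lengths in coalescent units. One individual is sampled per taxon. Pendant lengths then play no role, so all our examples can be made ultrametric. Gene trees are drawn independently under the MSC. Each taxon is then kept in each gene with probability $p\in(0,1)$, independently of everything else. We put $q=1-p$.

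The internode distance $\rho(x,y)$ in an unrooted tree is the number of internal nodes on the path from $x$ to $y$. Both methods average it over the genes that contain $x$ and $y$. The average converges almost surely to
\[
D(x,y)=\EE\big(\rho(x,y)\mid x,y\text{ are present}\big).
\]

NJst applies neighbor joining (NJ) \cite{nj} to the averages. Given a matrix $M$ on $m\ge4$ leaves, NJ joins a pair that minimizes
\[
Q(i,j)=(m-2)M(i,j)-\sum_kM(i,k)-\sum_kM(j,k).
\]
It replaces the pair by a leaf whose row is the average of their rows, and repeats until three leaves remain. (The usual reduction step gives the same topology \cite{mlp}.) Ties may be broken arbitrarily.

ASTRID uses FastME \cite{fastme} to look for a binary tree $T'$ of small balanced length \cite{pauplin,dg}
\[
\ell(T')=\sum_{\{x,y\}}2^{-\rho_{T'}(x,y)}M(x,y).
\]
Since FastME is a heuristic with several options, we take ASTRID to mean any rule whose output
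\begin{itemize}
\item[(A1)] cannot be shortened by a subtree prune and regraft (SPR) move, and
\item[(A2)] is no longer than the NJ tree, or no longer than the tree built by greedy balanced taxon addition (GreedyBME).
\end{itemize}
This covers exact minimization of $\ell$, and SPR search started from either of those trees. We use (A2) only for the upper bound in Theorem~\ref{thm:length}(c).

A method is \emph{consistent} on $\sigma$ if, almost surely, it returns $T$ for all sufficiently large numbers of genes. It is \emph{positively misleading} if, almost surely, it returns a tree other than $T$ for all sufficiently large numbers of genes. Its \emph{critical length} $f^*(n,p)$ is the infimum of all $f>0$ such that it is consistent on every $n$-taxon species tree whose internal branches have length at least $f$.

\begin{thm}\label{thm:length}
Let $\Lambda=(1-q^{n-3})/p=1+q+\dots+q^{n-4}$. The following hold for both NJst and ASTRID.
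\begin{itemize}
\item[(a)] If $n\le5$, then $f^*(n,p)=0$.
\item[(b)] There is an absolute constant $c_0>0$ such that, for all $n\ge6$ and $p\in(0,1)$,
\[
c_0\log\Lambda\le f^*(n,p)\le\log\Lambda<\log(1/p).
\]
\item[(c)] As $n\to\infty$ and $p\to0$, at any relative rates,
\[
f^*(n,p)=\log\frac{1-q^{n/2}}{6p}+o(1).
\]
\end{itemize}
The lower bounds come from species trees on which both methods are positively misleading.
\end{thm}

Let $\sigma_6$ denote the rooted shape $(((a,a'),(b,b')),(c,c'))$.

\begin{thm}\label{thm:shape}
Fix $p\in(0,1)$ and a rooted binary topology on $n\ge4$ taxa. If $n\le5$, or if the topology has shape $\sigma_6$ and $p\le1/2$, then NJst and ASTRID are consistent for all branch lengths. In every other case both are positively misleading on a nonempty open set of branch lengths.

Moreover, for every $n\ge6$ there is a species tree on which, almost surely, both methods eventually recover exactly two of the $n-3$ nontrivial splits.
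\end{thm}

We collect some notation and standard identities. Write $S(ab|cd)=M(a,b)+M(c,d)$, where $M$ is the matrix under discussion. For a split $s$, let $\delta_s(x,y)$ be $1$ if $s$ separates $x$ from $y$, and $0$ otherwise. We also name a split by one of its sides, or by the edge that induces it. Write $M\equiv M'$ if $M(x,y)-M'(x,y)=g(x)+g(y)$ for some function $g$ and all $x\ne y$. Such a change does not affect differences between values of $Q$, between values of $\ell$, or between the three sums $S$ on a quartet.

NJ returns $T$ exactly when each pair it joins is a cherry of the current contraction of $T$. From the definition of $Q$,
\begin{equation}\label{eq:Q}
Q(i,j)-Q(i,k)=\sum_{l\ne i,j,k}\big(S(ij|kl)-S(ik|jl)\big).
\end{equation}
For $M=\delta_{U|V}$ we call $-Q(i,j)/2-1$ the \emph{score} of the pair $i,j$. It equals $|V|-1$ if $i,j\in U$, and $0$ if the split separates $i$ from $j$. On a linear combination of splits, NJ maximizes the same combination of scores.

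A \emph{random leaf} of a rooted subtree is found by descending from its root with a fair coin toss at each node. Random leaves of different subtrees are taken to be independent. If the four subtrees around an internal edge are $A_1,A_2\,|\,A_3,A_4$, with random leaves $a_i$, then the SPR move that interchanges $A_2$ and $A_3$ changes $\ell$ by
\begin{equation}\label{eq:nni}
\tfrac14\,\EE\big(S(a_1a_3|a_2a_4)-S(a_1a_2|a_3a_4)\big).
\end{equation}
If $u,v$ are random leaves of the two subtrees adjacent to a leaf $x$ of $T'$, then
\begin{equation}\label{eq:remove}
\ell(T')-\ell(T'-x)=\tfrac12\,\EE\big(M(x,u)+M(x,v)-M(u,v)\big).
\end{equation}
Both formulas follow by comparing coefficients in $\ell$; see \cite{dg}.

\section{The expected distances}

Put $\phi(k)=1-q^k$ for real $k\ge0$, and $\phi(A)=\phi(|A|)$ for a set or subtree $A$. This is the probability that some taxon of $A$ is present. The function $\phi$ is increasing, concave and subadditive. Put $\kappa=p\,\phi(n-2)$.

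Let $G$ be the unrooted gene tree before any taxa are deleted. To an internal edge $e$ of $G$ with surrounding subtrees $A_1,A_2\,|\,A_3,A_4$, assign the weight
\[
w_G(e)=\tfrac12\big(\phi(A_1)\phi(A_2)+\phi(A_3)\phi(A_4)\big).
\]
The first lemma extends the split representation of \cite{adr} to missing data.

\begin{lem}\label{lem:weights}
We have $D\equiv\EE\sum_ew_G(e)\delta_e$, where $e$ runs over the internal edges of $G$. If the sides of $e$ have sizes $k$ and $n-k$, then
\begin{equation}\label{eq:wbounds}
\frac\kappa2\le\frac p2\big(\phi(k-1)+\phi(n-k-1)\big)\le w_G(e)\le\phi(n-2)^2.
\end{equation}
\end{lem}

\begin{proof}
Fix $G$, and suppose that $x$ and $y$ are present. A node on their path survives the deletion with probability $\phi(H)$, where $H$ is the subtree that hangs from the path at that node. Let each node, with subtrees $U_1,U_2,U_3$, contribute $\frac12(\phi(U_2)+\phi(U_3)-\phi(U_1))$ to the length of its edge toward $U_1$, and similarly for its other two edges. A path through the node then collects exactly the survival probability. Since $\phi(A)+\phi(B)-\phi(A\cup B)=\phi(A)\phi(B)$ for disjoint $A,B$, an internal edge $e$ receives $w_G(e)$ in total. Pendant edges contribute terms of the form $g(x)+g(y)$. Averaging over $G$ gives the first claim.

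The middle inequality in \eqref{eq:wbounds} follows from
\[
\phi(i)\phi(j)-p\,\phi(i+j-1)=q(1-q^{i-1})(1-q^{j-1})\ge0\qquad(i,j\ge1).
\]
The other two follow from subadditivity and monotonicity.
\end{proof}

Fix four taxa, and let $W$ be twice the total weight of the internal path of their quartet in $G$. For each resolution $r$ of the quartet, put $\mu(r)=\EE(W\mathbf 1\{G\text{ displays }r\})$. By Lemma~\ref{lem:weights}, the sums for the matrix $D$ satisfy
\begin{equation}\label{eq:mu}
S(r')-S(r)=\mu(r)-\mu(r').
\end{equation}

In general $D$ is not additive, and we need to measure its departure from additivity. Call a matrix \emph{$(\gamma,\eta)$-adapted} to $T$ if, whenever $T$ displays a quartet $r_0$ whose other resolutions are $r_1,r_2$,
\[
\min\{S(r_1),S(r_2)\}-S(r_0)\ge\gamma\qquad\text{and}\qquad|S(r_1)-S(r_2)|\le\eta.
\]
Exchangeability of lineages is the usual tool for complete gene trees (see \cite{adr,roch}). With missing data an exchange alters the weights, but only by a controlled amount.

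\begin{lem}\label{lem:exchange}
If all internal branches of $\sigma$ have length at least $f$, then $D$ is $(\gamma,\eta)$-adapted to $T$ with
\[
\eta=\tfrac13e^{-f}(\Lambda-1)\kappa,\qquad\gamma=(1-e^{-f})\kappa-\eta.
\]
If $n\le5$, one may take $\eta=0$ and $\gamma=(1-e^{-f})\kappa$.
\end{lem}

\begin{proof}
Label four taxa so that $\sigma$ restricts to $((a,b),(c,d))$ or $(((a,b),c),d)$. Let $v$ be the most recent common ancestor of $a$ and $c$ in $\sigma$. Let $F$ be the event that no two of the four lineages coalesce below $v$. Then $\PP(F)=e^{-t}$, where $t\ge f$ is the length of the internal path of the quartet in $\sigma$. Outside $F$, the gene tree displays $ab|cd$ and $W\ge\kappa$.

On $F$, condition on the gene subtrees that reach $v$. Those containing $a$, $b$ and $c$ are distinct, and none contains $d$. Exchanging two of these three subtrees preserves the conditional law of $G$, and any two resolutions are interchanged by such an exchange. In particular, each resolution has conditional probability $1/3$.

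We bound the change in $W$ under an exchange that alters the resolution. Let $A_1,A_2\,|\,A_3,A_4$ be the subtrees of $G$ at the ends of the internal path. Let $H_1,\dots,H_k$ be those hanging from its interior, with union $H$. The construction in Lemma~\ref{lem:weights} gives
\begin{align*}
W&=\sum_{i=1}^4\phi(A_i)-\phi(A_1\cup A_2\cup H)-\phi(A_3\cup A_4\cup H)+2\sum_j\phi(H_j)\\
&=\phi(A_1)+\phi(A_4)+2\sum_j\phi(H_j)-q^{|A_2|}\phi(A_1\cup H)-q^{|A_3|}\phi(A_4\cup H).
\end{align*}
The exchanged subtrees lie on opposite sides of the path, say $U\subseteq A_2$ and $U'\subseteq A_3$. Each has between $1$ and $n-3$ taxa. So the change in $W$ has absolute value
\[
\big|q^{|U|}-q^{|U'|}\big|\cdot\big|q^{|A_2\setminus U|}\phi(A_1\cup H)-q^{|A_3\setminus U'|}\phi(A_4\cup H)\big|,
\]
which is at most $(q-q^{n-3})\phi(n-2)=(\Lambda-1)\kappa$. Hence the contributions of $F$ to the three values $\mu(r)$ differ by at most $\eta$. The complement of $F$ contributes only to $\mu(ab|cd)$, and contributes at least $(1-e^{-f})\kappa$. Now apply \eqref{eq:mu}.

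If $n\le5$, all internal edges of all binary trees on $X$ have the same weight. An exchange preserves the number of edges on the path, so it preserves $W$.
\end{proof}

\section{The consistency bound}

We next show that both algorithms succeed on well-adapted matrices. For NJ we use the choice of cherry and the pairing of leaves from Mihaescu, Levy and Pachter \cite[Theorem 16]{mlp}. The SPR argument is in the manner of Bordewich {\em et al.}\ \cite{bghm}.

Suppose that $i,j$ is not a cherry of $T$. Let $H_1,\dots,H_k$, where $k\ge2$, be the subtrees hanging from the path from $i$ to $j$, in order. Interchanging $i$ and $j$ if needed, assume $|H_1|\le|H_k|$. Define the \emph{rival} of $i,j$ to be the cherry $\{i\}\cup H_1$ if $|H_1|=1$, and a fixed cherry inside $H_1$ otherwise.

\begin{lem}\label{lem:adapted}
Let $M$ be $(\gamma,\eta)$-adapted to $T$ with $\gamma>2\eta$.
\begin{itemize}
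\item[(a)] Every pair that is not a cherry of $T$ has a strictly larger value of $Q$ than its rival, and NJ returns $T$.
\item[(b)] Every binary tree other than $T$ is strictly shortened by some SPR move.
\end{itemize}
\end{lem}

\begin{proof}
Contracting a cherry of $T$ and averaging its two rows preserves $(\gamma,\eta)$-adaptedness, because each new quartet sum is an average of old ones.

(a) It therefore suffices to prove the claim about $Q$. If $|H_1|=1$, it follows from \eqref{eq:Q}. Otherwise let $x,y$ be the rival. Then $Q(i,j)-Q(x,y)=\sum_{l\ne i,j,x,y}\tau_l$, where
\[
\tau_l=\big(S(ij|xl)-S(ix|jl)\big)+\big(S(ix|yl)-S(xy|il)\big).
\]
For $l'\in H_2\cup\dots\cup H_k$ we have $\tau_{l'}\ge2\gamma$. For such an $l'$ and for $l\in H_1\setminus\{x,y\}$, expanding both sides shows that
\begin{align*}
\tau_l+\tau_{l'}={}&\big(S(ij|xl')-S(ix|jl')\big)+\big(S(ix|yl)-S(xy|il)\big)\\
&+\big(S(xl|yl')-S(xy|ll')\big)+\big(S(ij|ll')-S(il'|jl)\big).
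\end{align*}
Since $T$ displays $il|jl'$, this is at least $3\gamma-\eta>0$. As $|H_1|\le|H_k|$, each $l$ can be paired with a different $l'$, so the whole sum is positive.

(b) We use induction on the number of leaves. Let $T'\ne T$, and let $x,y$ be a cherry of $T$. If it is also a cherry of $T'$, then $\ell(T')$ is $M(x,y)/2$ plus the length of the contracted tree for the averaged matrix. A shortening move for the contracted tree then lifts to $T'$.

Otherwise, move $x$ onto the pendant edge of $y$. Let $u,v$ be as in \eqref{eq:remove}, with $u$ drawn from the subtree containing $y$. That subtree has at least two leaves, so $\PP(u=y)\le1/2$. Let $z$ be a random leaf of the subtree on $X\setminus\{x,y\}$ in the new tree. By \eqref{eq:remove}, twice the decrease in length is the expectation of
\begin{multline*}
\big(M(x,u)+M(y,v)-M(x,y)-M(u,v)\big)\\
+\big(M(x,v)+M(y,z)-M(y,v)-M(x,z)\big).
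\end{multline*}
The first bracket is $0$ if $u=y$, and at least $\gamma$ otherwise. The second is at least $-\eta$. The expectation is therefore at least $\gamma/2-\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(a) and the upper bound in (b)]
In Lemma~\ref{lem:exchange}, the inequality $\gamma>2\eta$ holds if $e^f>\Lambda$. For $n\le5$ it holds whenever $f>0$. Being adapted with $\gamma>2\eta$ is an open condition, so almost surely it holds for the empirical matrix once there are enough genes. Lemma~\ref{lem:adapted} and (A1) then show that both methods return $T$.
\end{proof}

\section{The counterexamples}

As in \cite{rnw}, we calculate with some branch lengths equal to $0$ or $\infty$, and then perturb. Call a tree \emph{excluded} if some SPR move strictly shortens it, and every sequence of joins that leads to it contains a join that does not minimize $Q$. Exclusion is witnessed by finitely many strict linear inequalities in the matrix, and $D$ is continuous in the branch lengths on $[0,\infty]$. So if $T$ is excluded for $D$ at limiting lengths, then both methods are positively misleading at all nearby positive, finite lengths. The \emph{stem} of a clade is the branch immediately above it.

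The first example extends that of \cite{rnw}, which is the case $|A|=|B|=2$ and $t=0$.

\begin{ex}\label{ex:edge}
Suppose that an edge $e$ of $T$ has surrounding subtrees $\{a\},A\,|\,\{b\},B$, with $|A|,|B|\ge2$. The root may be anywhere. Give $e$ total length $t$, and give all other internal branches length $\infty$. We show that $T$ is excluded if
\begin{equation}\label{eq:edge}
e^t-1<\frac{(\phi(A)-p)(\phi(B)-p)}{3p\,(\phi(A)+\phi(B))}.
\end{equation}

The gene tree contains every split of $T$ other than $e$, and each of the two other resolutions at $e$ has probability $e^{-t}/3$. By \eqref{eq:mu}, for all $x\in A$ and $y\in B$,
\[
S(ax|by)-S(ab|xy)=\tfrac13e^{-t}\big(p^2+\phi(A)\phi(B)\big)-\big(1-\tfrac23e^{-t}\big)p\big(\phi(A)+\phi(B)\big).
\]
This is positive exactly when \eqref{eq:edge} holds, and then \eqref{eq:nni} gives a move that shortens $T$.

In a sequence of joins leading to $T$, consider the first one that involves $a$ or $b$. By symmetry we may assume that it joins $a$ to the fully contracted $A$. All leaves other than $a$, $b$ and $A$ are then contracted subsets of $B$. So \eqref{eq:Q} gives $Q(a,A)>Q(a,b)$, and $T$ is excluded.
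\end{ex}

The next example shows that two cherries can attract each other across the whole tree.

\begin{ex}\label{ex:cherries}
Let $n\ge6$, let $A=\{a,a'\}$ and $B=\{b,b'\}$ be clades of $\sigma$, and put $R=X\setminus(A\cup B)$. Give the stems of $A$ and $B$ length $\infty$, and all other internal branches length $0$. We show that every tree lacking one of the splits $A$, $B$, $R$ is excluded.

The matrix $D$ is invariant under permutations within $A$, $B$ and $R$. Such matrices form a space of dimension six, and of dimension three modulo $\equiv$. Hence
\[
D\equiv\alpha_A\delta_A+\alpha_B\delta_B+\alpha_R\delta_R.
\]
Take distinct $x,y\in R$. By \eqref{eq:mu}, $2\alpha_A=\mu(aa'|xb)>0$, and likewise $\alpha_B>0$.

As in \cite{rnw}, let $E_k$ be the mean internode distance between two given leaves of an unrooted coalescent tree on $k$ lineages. Write $\Delta E_k=E_{k+1}-E_k$. By sampling consistency, $\Delta E_k$ is the probability that, among $k+1$ lineages, a given third leaf is attached directly to the path between the first two. Adding a lineage cannot create this event, and destroys it with positive probability. So $\Delta E_k$ is strictly decreasing.

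Let $N$ be the number of taxa of $R\setminus\{x,y\}$ that are present. Put $\psi(r,s)=\EE(E_{2+N+I+J})$, where $I,J$ are independent Bernoulli variables with means $r,s$, independent of $N$. With $p_2=\phi(2)$,
\[
D(x,y)=\psi(p_2,p_2),\qquad D(a,b)=2p+\psi(p,p),
\]
and $D(a,x)=D(b,y)=p+\psi(p,p_2)$. Therefore
\[
2\alpha_R=S(ax|by)-S(ab|xy)=(p_2-p)^2\,\EE(\Delta E_{N+2}-\Delta E_{N+3})>0.
\]

Joins within the classes $A,B,R$ preserve the form of $D$. Suppose that $i$ and $j$ lie in different classes, and that the class of $i$ contains another leaf $k$. Every term of \eqref{eq:Q} is then nonnegative, and the terms from the third class are positive. So the first join between classes, if there is one, joins two fully contracted classes. NJ therefore produces all three splits.

If $A$ is not a cherry of $T'$, the move in the proof of Lemma~\ref{lem:adapted}(b) shortens $T'$. Indeed, that calculation uses only quartets containing $a$ and $a'$, for which one may take $\gamma=2\alpha_A$ and $\eta=0$. The same holds for $B$. Among trees having both cherries, $\ell(T')$ is a constant minus $8\alpha_R2^{-\rho_{T'}(a,b)}$. If such a tree lacks the split $R$, then moving $A$ onto the stem of $B$ shortens it.
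\end{ex}

The effect in Example~\ref{ex:edge} is only of order $q^2$ when few taxa are missing. An outgroup produces an effect of order $q$.

\begin{ex}\label{ex:outgroup}
Let $C$ be a clade with at least two taxa, and let $\sigma$ have topology
\[
((((a,b),C),z),o)\qquad\text{or}\qquad(((((a,b),C),z),z'),o).
\]
Put $R=X\setminus(C\cup\{a,b\})$. Give length $\infty$ to the internal branches of $C$ and to the stems of $C$ and $X\setminus\{o\}$. Give the other internal branches length $0$. We show that $T$ is excluded.

Attach an outgroup to the root of a coalescent tree on $k$ lineages. Let $E'_k$ be the mean internode distance between two of these lineages, and $E''_k$ that between one of them and the outgroup. The values we need are
\[
\begin{array}{c|ccccc}
k&1&2&3&4&5\\\hline
E_k&&0&1&5/3&11/5\\
E'_k&&1&5/3&20/9&27/10\\
E''_k&0&1&5/3&13/6&77/30
\end{array}
\]
They are obtained by averaging over rooted shapes. For $k=4$, the caterpillar has probability $2/3$. For $k=5$, the caterpillar has probability $1/3$, the shape with root clades of sizes $2$ and $3$ has probability $1/2$, and the remaining shape has probability $1/6$.

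Take $c\in C$, and let $N$ be the number of taxa of $R\setminus\{o\}$ that are present. Let $d_c$ be the expected contribution of the nodes inside $C$ to a path from $c$ to a taxon outside $C$. Conditioning on the lineages that are present gives
\begin{align*}
D(a,b)-D(a,c)+d_c&=(\phi(C)-p)\,\EE\big(p\,\Delta E'_{N+2}+q\,\Delta E_{N+2}\big),\\
D(b,o)-D(c,o)+d_c&=(\phi(C)-p)\,\EE\big(p\,\Delta E''_{N+2}+q\,\Delta E''_{N+1}\big).
\end{align*}
Subtracting, we find
\[
\theta:=S(ab|co)-S(ac|bo)=(\phi(C)-p)\,\EE(\xi_N),
\]
where $\xi_0=0$, $\xi_1=p/18$ and $\xi_2=7p/90+q/30$. Thus $\theta>0$. The taxa outside $C\cup\{o\}$ are exchangeable, so the three sums agree on any quartet that contains three of them. In particular, for $r\in R$ and any fourth taxon $l$,
\begin{equation}\label{eq:theta}
S(ab|rl)-S(ar|bl)=\begin{cases}\theta&\text{if $r=o$ and $l\in C$,}\\0&\text{otherwise.}\end{cases}
\end{equation}

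The subtrees around the stem of $\{a,b\}$ in $T$ are $\{a\},\{b\}\,|\,C,R$. By \eqref{eq:nni} and \eqref{eq:theta}, an interchange at this edge shortens $T$. If NJ returned $T$, then at some stage the pair $a,b$ would minimize $Q$ while each other leaf was a contracted subset of $C$ or of $R$. (With four leaves, complementary pairs have the same $Q$.) But if $k$ is the leaf containing $o$, then \eqref{eq:Q} and \eqref{eq:theta} give $Q(a,b)>Q(a,k)$. So $T$ is excluded.

For the first topology we need a quantitative version. Here $\theta=(\phi(C)-p)p^2/18\ge p^3q/18$. Replace the two zero lengths by $t$. The probability of any coalescence in these two branches is at most $4t$, and given that there is none, $G$ has the same law as before. A quartet with at most one taxon in $C$ has at most two edges on its internal path, so $W\le4$. Each difference in \eqref{eq:theta} therefore changes by at most $32t$.

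The taxon $o$ has weight at least $1/2$ in the leaf $k$, and is the random leaf of $R$ with probability $1/2$. The sum for $Q(a,b)-Q(a,k)$ has at least one term from $C$, each such term being at least $\theta/2-32t$. It has at most one term from $R$, which is at least $-32t$. So both arguments remain valid for $t<\theta/128$, and in particular for $t<p^3q/2304$.
\end{ex}

\begin{ex}\label{ex:six}
Let $\sigma$ have shape $\sigma_6$, with cherries $A=\{a,a'\}$, $B=\{b,b'\}$ and $C=\{c,c'\}$. We show that the methods are always consistent if $p\le1/2$, and that $T$ can be excluded if $p>1/2$. For any branch lengths, symmetry gives $D\equiv\alpha_A\delta_A+\alpha_B\delta_B+\alpha_C\delta_C$, where
\[
2\alpha_A=\mu(aa'|bc)-\mu(ab|a'c),\qquad2\alpha_C=\mu(cc'|ab)-\mu(ca|c'b).
\]
For each of these two quartets we use the event $F$ from the proof of Lemma~\ref{lem:exchange}. Its complement contributes a positive amount whenever $\PP(F)<1$.

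Consider $\alpha_C$. On $F$, the four lineages are exchangeable at the root. If the lineage of $a$ carries one taxon, exchanging it with $c'$ preserves $W$. If that of $b$ does, exchanging it with $c$ preserves $W$. Otherwise each carries two taxa, and $W/p^2$ is $2+2q+q^2$ for $cc'|ab$ and $2+2q$ for $ca|c'b$. So $F$ contributes a nonnegative amount, and $\alpha_C>0$ whenever the stem of $A\cup B$ has positive length.

Consider $\alpha_A$. On $F$, exchange $a'$ with the lineage of $b$. This preserves $W$ unless $b$ and $b'$ have coalesced in their stem. In that case there are five lineages $a,a',B,c,c'$. The five trees on them that display $aa'|Bc$ are determined by the edge to which $c'$ is attached. Their values of $W/p^2$ are as follows.
\[
\begin{array}{l|c|c|c}
\text{edge}&\text{before exchange}&\text{after exchange}&\text{difference}\\\hline
\text{internal}&4+3q+q^2&4+3q+q^2&0\\
\text{to }a&2+2q&2+2q+q^2&-q^2\\
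\text{to }a'&2+2q&2+q+q^2&q-q^2\\
\text{to }B&2+q+q^2&2+2q&q^2-q\\
\text{to }c&2+2q+q^2&2+2q&q^2
\end{array}
\]
Condition further on the numbers of coalescences in the stems of $A\cup B$ and $C$. The conditional contribution to $2\alpha_A/p^2$ takes one of three values.
\begin{itemize}
\item If there are no coalescences, all $15$ trees are equally likely, and it is $0$.
\item If there is exactly one, and it is in the stem of $A\cup B$, then the nine trees with a cherry among $a,a',B$ are equally likely. Rows 1, 4 and 5 give $q(2q-1)/9$.
\item Otherwise the three trees with cherry $C$ are equally likely. Row 5 gives $q^2/3$.
\end{itemize}
If $q\ge1/2$ and all lengths are positive, it follows that $\alpha_A>0$, and by symmetry $\alpha_B>0$. Lemma~\ref{lem:adapted} with $\eta=0$ gives consistency.

If $q<1/2$, give the stems of $A$, $B$, $C$, $A\cup B$ the lengths $0$, $\infty$, $0$, $t$. Then $\alpha_B,\alpha_C>0$, whereas
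\[
2\alpha_A/p^2=tq(2q-1)/3+O(t^2)<0
\]
for small $t>0$. By \eqref{eq:nni}, an interchange at the stem of $A$ shortens $T$. While $A$ and $B$ are both uncontracted, $Q(a,a')-Q(b,b')=2(m-4)(\alpha_B-\alpha_A)>0$, and similarly for $C$. So a run of NJ leading to $T$ must contract $B$ and $C$ first. On the four remaining leaves, $\alpha_A<0$ rules out the correct join. Thus $T$ is excluded.
\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Theorem~\ref{thm:length}(a) covers $n\le5$, so let $n\ge6$. If $\sigma$ has two clades of size two whose union is not a side of a split of $T$, apply Example~\ref{ex:cherries}. Otherwise, we distinguish three cases by the number of clades of size two.

If there is just one, then $\sigma$ is a caterpillar, and $T$ has an edge as in Example~\ref{ex:edge}. If there are at least three, take three of them, $A,B,C$. The splits $A\cup B$ and $A\cup C$ are compatible, which forces $X=A\cup B\cup C$. So the shape is $\sigma_6$, and Example~\ref{ex:six} applies.

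Suppose there are exactly two, $A$ and $B$. Either $A\cup B$ or its complement is a clade. A clade with at least two taxa that is disjoint from $A\cup B$ would contain a third clade of size two. So $A\cup B$ is a clade, and the other taxa are attached above it one at a time. For $n=6,7$, apply Example~\ref{ex:outgroup}. For $n\ge8$, apply Example~\ref{ex:edge} to the edge between the first two points of attachment.

For the last assertion, let $T$ be a caterpillar, rooted so that its end cherries $A$ and $B$ are both clades, and use Example~\ref{ex:cherries}. The output eventually contains the splits $A$, $B$ and $R$. Each of the other $n-5$ nontrivial splits of $T$ is incompatible with $R$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:length}]
If $p\ge1/2$, use Example~\ref{ex:outgroup} with $|C|=n-4$. Since $\log\Lambda\le\log(1/p)\le q/p$, we obtain
\[
f^*\ge p^3q/2304\ge(\log\Lambda)/36864.
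\]

For the remaining bounds use Example~\ref{ex:edge}, rooted away from $e$, with $|A|=k=\lfloor n/2\rfloor-1$ and $|B|=\lceil n/2\rceil-1$. It shows that $e^{f^*}-1$ is at least the right side of \eqref{eq:edge}. If $p\le1/2$, then
\[
\frac{\phi(B)-p}{\phi(A)+\phi(B)}\ge\frac{q}{2(1+q)}\ge\frac16.
\]
Since $n-4\le3(k-1)$, this gives
\[
e^{f^*}-1\ge(q+\dots+q^{k-1})/18\ge(\Lambda-1)/54.
\]
By concavity of the logarithm, $f^*\ge(\log\Lambda)/54$. This completes (b).

In the limit of (c) we have $\phi(n/2)/p\to\infty$, and $\phi(A)$ and $\phi(B)$ are within $p$ of $\phi(n/2)$. The right side of \eqref{eq:edge} is therefore $(1+o(1))\phi(n/2)/(6p)$.
\end{proof}

\section{The sharp threshold}

It remains to show that Example~\ref{ex:edge} is asymptotically the worst case. When branches are long, the main departure from additivity comes from single interchanges. For an internal edge $e$ of $T$ with subtrees $A_1,A_2\,|\,A_3,A_4$, let $e'$ and $e''$ be the splits with sides $A_1\cup A_3$ and $A_1\cup A_4$. Near the threshold, $e'$ can carry almost as much weight as $e$, so Lemma~\ref{lem:adapted} alone is not enough.

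\begin{lem}\label{lem:local}
Let $M_1=\sum_e(w_e\delta_e+w'_e\delta_{e'}+w''_e\delta_{e''})$, where $e$ runs over the internal edges of $T$ and all coefficients are nonnegative. Put $u_e=w'_e+w''_e$, and suppose that for all internal edges $e,g$,
\begin{equation}\label{eq:local}
u_e\le w_e,\qquad2u_e-w_e\le2w_g-u_g.
\end{equation}
Let $M_2$ be $(\gamma,\eta)$-adapted to $T$ with $\gamma>2\eta$. Then NJ, and any rule satisfying \textup{(A2)}, return $T$ on all matrices sufficiently close to $M_1+M_2$.
\end{lem}

\begin{proof}
A small perturbation can be absorbed into $M_2$, so it suffices to consider $M_1+M_2$. We first note that
\begin{equation}\label{eq:weak}
S(r')\ge S(r)\quad\text{for $M_1$, whenever $T$ displays $r$}
\end{equation}
and $r'$ is another resolution of the same quartet. Indeed, if the quartet meets all four subtrees around $e$, the terms for $e$ contribute at least $2(w_e-u_e)$ to $S(r')-S(r)$. Otherwise none of $e,e',e''$ conflicts with $r$.

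\emph{Neighbor joining.} Contract a cherry whose stem $g$ has subtrees $\{x\},\{y\}\,|\,A_3,A_4$. Then $\delta_g$ becomes $\equiv0$, and each of $\delta_{g'},\delta_{g''}$ becomes $(\delta_{A_3}+\delta_{A_4})/2$. The other terms keep their form. So some of the $w_e$ may increase, the $u_e$ are unchanged, and \eqref{eq:local} persists. By Lemma~\ref{lem:adapted}(a), it now suffices to show that, for $M_1$, a pair $i,j$ that is not a cherry scores no more than its rival.

Use the notation from the definition of the rival, with $m$ leaves and $h=|H_1|$. If $h=1$, apply \eqref{eq:Q} and \eqref{eq:weak}. Otherwise let $x,y$ be the rival, and put $N=m-h-2\ge h$. We bound, edge by edge, the score of $x,y$ minus the score of $i,j$.

Let $g$ be the stem of $x,y$. The split $g$ gives the two pairs the scores $m-3$ and $1$. Each of $g',g''$ gives $i,j$ a score of at most $h-2$. As $m-4\ge2(h-1)$, the contribution of these three splits is at least
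\[
w_g(m-4)-u_g(h-2)\ge(2w_g-u_g)(h-1).
\]

Let $e$ be the first internal edge on the path from $i$ to $j$. The split $e$ gives the scores $N$ and $0$. One of $e',e''$ separates $i$ from $j$, and the other gives them the score $h+|H_2|-1\le h+N-1$. The contribution is at least
\[
w_eN-u_e(h+N-1)\ge(w_e-2u_e)(h-1).
\]

No split associated with any other edge separates $x$ from $y$. Such a split could favor $i,j$ only by having $i,j$ on one side and $x,y$ on the other. This requires the edge to lie in $H_1$ or to be its stem. The side containing $i,j$ then contains every leaf outside $H_1$, so it is the larger side, and the split favors $x,y$. By \eqref{eq:local}, the total is nonnegative. Hence NJ returns $T$.

\emph{Balanced length.} The length $\ell(T')$ is half the expected length of the tour that visits the leaves in the cyclic order of a uniformly random planar embedding of $T'$ \cite{ss}. For the matrix $\delta_s$, this is $1$ if $s$ is a split of $T'$. Otherwise $T'$ displays a quartet both of whose cherries are separated by $s$. With probability $1/2$ the tour then crosses $s$ at least four times, so the length is at least $3/2$. The length of $T$ for $\delta_{e'}$ or $\delta_{e''}$ is exactly $3/2$.

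Now compare $T'$ with $T$ for $M_1$. If $T'$ contains $e$, then it contains neither $e'$ nor $e''$, and the terms for $e$ contribute a nonnegative amount to $\ell(T')-\ell(T)$. If not, they contribute at least $(w_e-u_e)/2\ge0$. So $T$ minimizes $\ell$ for $M_1$. By Lemma~\ref{lem:adapted}(b) it is the unique minimizer for $M_2$, and hence for $M_1+M_2$.

Finally, Bordewich and Mihaescu \cite{bm} proved that GreedyBME returns $T$ on any quartet consistent matrix, that is, one for which every quartet displayed by $T$ has the strictly smallest of its three sums. By \eqref{eq:weak}, this applies to $M_1+M_2$. Both trees in (A2) are therefore $T$, and the output must be $T$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:length}(c)]
Fix $\zeta\in(0,1)$, and put
\[
\Phi=\phi(n/2-1),\qquad\epsilon=6(1-\zeta)p/\Phi.
\]
In the limit considered, $\epsilon\to0$ and $\Phi/\phi(n/2)\to1$. As $\zeta$ is arbitrary, it suffices to prove consistency when $\epsilon$ is sufficiently small in terms of $\zeta$ and all internal branches have length at least $\log(1/\epsilon)$. All implied constants below are absolute.

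By Lemma~\ref{lem:weights}, $D\equiv\sum_s\omega(s)\delta_s$, where $s$ runs over the nontrivial splits of $X$ and $\omega(s)=\EE(w_G(s)\mathbf 1\{s\in G\})$. By \eqref{eq:wbounds}, every edge weight lies between $p\Phi/2$ and $4\Phi^2$. Note also that $\epsilon^2\Phi^2=O(\epsilon p\Phi)$.

Whatever the number of lineages entering a branch of length $t$, more than one leaves it with probability at most $3e^{-t}$ \cite{kingman}. (For the number $k$ of lineages, $(k-1)/(k+1)$ is an eigenfunction of the generator with eigenvalue $-1$.) If only one leaves, the split of that branch belongs to $G$. Revealing the branches from the tips upward, we obtain
\begin{equation}\label{eq:absent}
\PP(\text{$k$ specified splits of $T$ are all absent from $G$})\le(3\epsilon)^k.
\end{equation}

\emph{The splits $e,e',e''$.} Let $e$ have subtrees $A_1,A_2\,|\,A_3,A_4$ in $T$. Write $\phi_i=\phi(A_i)$, $k=|A_1\cup A_2|$, and
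\[
\alpha=\phi(k-1),\qquad\beta=\phi(n-k-1),\qquad y_e=p\alpha\beta/\Phi.
\]
Concavity gives $\alpha+\beta\le2\Phi$. Since $\Phi$ lies between $\alpha$ and $\beta$, we also have $(\alpha-\Phi)(\Phi-\beta)\ge0$, that is, $\alpha+\beta-\alpha\beta/\Phi\ge\Phi$. Together with $\alpha\beta\le(\alpha+\beta)^2/4$ and $2w_T(e)\ge p(\alpha+\beta)$, these give
\begin{equation}\label{eq:y}
y_e\le w_T(e),\qquad y_e\le p\Phi\le2w_T(e)-y_e.
\end{equation}

If $G$ contains $e$ and the four adjacent splits of $T$, then $w_G(e)=w_T(e)$. So \eqref{eq:absent} gives
\begin{equation}\label{eq:true}
\omega(e)\ge(1-15\epsilon)w_T(e).
\end{equation}
Each of $e',e''$ forces a quartet that $T$ does not display, and so has probability at most $\epsilon/3$ by the proof of Lemma~\ref{lem:exchange}. Its weight in $G$ is determined by $A_1,\dots,A_4$ unless both $e$ and an adjacent split are absent, which has probability $O(\epsilon^2)$. Hence
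\[
u_e:=\omega(e')+\omega(e'')\le\frac\epsilon6(\phi_1+\phi_2)(\phi_3+\phi_4)+O(\epsilon^2\Phi^2).
\]
Now $\phi_1+\phi_2=\phi(k)+\phi_1\phi_2\le\alpha+p+\phi_1\phi_2$, and similarly $\phi_3+\phi_4\le\beta+p+\phi_3\phi_4$. Each of $p(\alpha+\beta)$, $p^2$, $\phi_1\phi_2$ and $\phi_3\phi_4$ is at most $2w_T(e)$. So the product above is at most $\alpha\beta+O(w_T(e))$, and for small $\epsilon$,
\[
u_e\le(1-\zeta)y_e+\tfrac\zeta4\,w_T(e).
\]
Put $w_e=(1-\zeta/2)w_T(e)$. By \eqref{eq:y}, we have $u_e\le w_e$ and
\begin{align*}
2u_e-w_e&\le(1-\zeta)\big(2y_e-w_T(e)\big)\le(1-\zeta)p\Phi,\\
2w_e-u_e&\ge(1-\zeta)\big(2w_T(e)-y_e\big)\ge(1-\zeta)p\Phi.
\end{align*}
Thus $M_1=\sum_e(w_e\delta_e+\omega(e')\delta_{e'}+\omega(e'')\delta_{e''})$ satisfies \eqref{eq:local}.

\emph{The remaining splits.} For a split $s$ not in $T$, let $K(s)$ be the nonempty set of edges of $T$ incompatible with it. An edge belongs to $K(s)$ exactly when each of its sides meets both sides of $s$. It follows that $K(s)$ is connected, and that each of the $|K(s)|+3$ subtrees hanging from it lies within one side of $s$. In particular, $K(s)=\{e\}$ exactly when $s$ is $e'$ or $e''$.

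Fix a taxon $o$, and let $|K(s)|\ge2$. The side of $s$ that does not contain $o$ is a union of hanging subtrees $B_1,\dots,B_r$, and
\[
\delta_s(x,y)=\sum_{i=1}^r\delta_{B_i}(x,y)-2\cdot\mathbf 1\{x,y\text{ lie in two different }B_i\}.
\]
Each $B_i$ is a side of a split of $T$. The last term is nonzero only if the median of $x,y,o$ in $T$ is a vertex of $K(s)$. A given vertex lies in at most $9^k$ connected sets of $k$ edges, since each such set is traced by a walk of length $2k$ from that vertex. Each set is $K(s)$ for at most $2^{k+3}$ splits $s$. Moreover $\omega(s)\le4\Phi^2(3\epsilon)^{|K(s)|}$ by \eqref{eq:absent}. Therefore
\[
\sum_{|K(s)|\ge2}\omega(s)\delta_s\equiv\sum_ez_e\delta_e+Z,
\]
where $z_e\ge0$ and every entry of $Z$ has absolute value at most
\[
8\Phi^2\sum_{k\ge2}9^k2^{k+3}(3\epsilon)^k=O(\epsilon^2\Phi^2)=O(\epsilon p\Phi).
\]

We have shown that $D\equiv M_1+M_2$, where
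\[
M_2=\sum_e\big(\omega(e)+z_e-w_e\big)\delta_e+Z.
\]
By \eqref{eq:true}, for small $\epsilon$ each coefficient in this sum is at least $\zeta p\Phi/8$. So $M_2$ is adapted to $T$ with $\gamma=\zeta p\Phi/4-O(\epsilon p\Phi)$ and $\eta=O(\epsilon p\Phi)$. For small $\epsilon$ we have $\gamma>2\eta$, and Lemma~\ref{lem:local} shows that both methods are consistent.
\end{proof}

\section{Conclusions}

The inconsistency found in \cite{rnw} affects essentially every species tree topology with six or more taxa, and it can destroy almost all of the tree. Its extent in branch lengths is nevertheless limited by the amount of missing data. If each taxon is present in $90\%$ of the genes, internal branches of $0.11$ coalescent units guarantee consistency for any number of taxa. If each is present in $20\%$, then $1.61$ units suffice, while by \eqref{eq:edge} a single branch of $0.42$ units can mislead both methods on a large tree. As $p\to0$, they can fail even though the probability that a complete gene tree matches the species tree tends to one.

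For fixed $p$, our bounds determine the critical length only up to a constant factor, and we have not tried to optimize $c_0$. Finding its exact value remains open. Our results also assume correct gene trees and equal deletion probabilities for all taxa, and it would be useful to know how the threshold changes without these assumptions.

\end{document}
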